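\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\DeclareMathOperator{\Reward}{Reward}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Coin Betting Converges on Deep Networks\\and Finds Its Own Learning Rate}
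\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
COCOB-Backprop trains a neural network without a learning rate, by betting on one coin for each weight. It was introduced as a heuristic, and the regret analysis that motivates it does not apply to deep networks. We analyze this algorithm without changing it. For every network built from piecewise analytic components, ReLU networks included, and with minibatch backpropagation gradients, we prove that on bounded runs the average distance of the iterates from the critical set vanishes at a polynomial rate, almost surely. Boundedness is automatic under a polynomial weight penalty of high enough degree. If the gradients do not come in bursts, the loss of the last iterate converges to a critical value. We also identify the learning rate that the bets implement. If a weight with non-summable gradients converges at distance $D>0$ from its initial value, then, outside a degenerate case, its learning rate is asymptotically $\kappa D/\sqrt{\sum_t g_t^2}$, where $\kappa$ is an explicit function of the shape of the noise. Up to $\kappa$, this is AdaGrad tuned in hindsight for each weight separately, with no logarithmic factor.
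\end{abstract}

\section{Introduction}

Much of the cost of training a neural network goes into runs that are thrown away, and many of these serve only to choose a learning rate. Coin betting offers a way to avoid them. Each weight is the stake of a gambler, the negative gradient is the outcome of a coin, and the size of the steps is decided by the money won so far~\cite{OrabonaP16}.

Orabona and Tommasi~\cite{OrabonaT17} brought this idea to deep learning with two algorithms. The first, COCOB, has a convergence rate, but it needs a bound on the gradients and a weakly-quasi-convex objective. The second, COCOB-Backprop, estimates the bound as it goes, forgives the gambler's debts, and returns its last iterate. It matched finely tuned adaptive methods in their experiments, and it came with no guarantee. Their paper closes with two questions: whether the theory can reach the non-convexity of actual networks, and what common structure makes all these optimizers behave alike once they are tuned.

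Regret bounds cannot answer the first question, because for a general non-convex function a small regret says nothing about the loss. The theory of stochastic gradient descent (SGD) does not apply either. The steps of a gambler are not monotone, they can differ by orders of magnitude between coordinates, and they can almost vanish when a weight returns to its initial value, however large its gradient is.

In this paper we address both questions for COCOB-Backprop as it was published. We start from the observation that a gambler whose bets stay bounded must be facing a nearly fair coin (Section~\ref{sec:coin}). In Section~\ref{sec:conv} we turn it into a polynomial rate of convergence to the critical set, for a class of non-smooth non-convex objectives that contains the usual deep networks (defined in Section~\ref{sec:def}). We also give explicit rates for smooth objectives. In Section~\ref{sec:rate} we compute the limit of the learning rate that the bets implement, and find AdaGrad with an oracle tuning of every coordinate. All the proofs are in the Appendix.

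\section{Related Work}
\label{sec:rel}

Optimization without learning rates grew out of unconstrained online learning~\cite{StreeterM12,OrabonaP16}. Unknown gradient bounds are handled by other algorithms in~\cite{CutkoskyB16,Cutkosky19}, and a method with rescaled gradients has a convergent last iterate on variationally coherent functions~\cite{OrabonaP21}. All these results need convexity or a close relative of it. DoG~\cite{IvgiHC23} and D-Adaptation~\cite{DefazioM23} put an estimate of the distance to the solution in the step size by design. We show that in COCOB-Backprop this distance arises from the dynamics of the wealth.

For smooth non-convex functions, Liu et al.~\cite{LiuSKO25} analyze dual averaging through its reformulation as SGD~\cite{JelassiD20}. We start from a reformulation of the same kind. Their step sizes are scalar and monotone, and their adaptive bound, like ours, requires bounded iterates.

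For non-smooth networks, the convergence of bounded SGD runs to critical points is due to Davis et al.~\cite{DavisDKL20} and, for backpropagation, to Bolte and Pauwels~\cite{BolteP21}. The closest result for a learning-rate-free method is that of Hu et al.~\cite{HuXLT24}. It covers scalar step sizes of the DoG type under reshuffling, and it gives no rate. Chzhen and Schechtman~\cite{ChzhenS26}, following Lai and Song~\cite{LaiS25}, obtained explicit rates for the deterministic subgradient method with prescribed scalar steps, measured by Riemannian gradients on nearby strata. The nested neighborhoods of strata that we use come from these two works. We use them to prove a statement about arbitrary paths, which lets us treat noise and per-coordinate, data-dependent steps.

Another line of work bounds Goldstein stationarity~\cite{Goldstein77} for general Lipschitz functions~\cite{CutkoskyMO23}, recently also without parameters~\cite{Anytime26}. Those results concern other algorithms. To our knowledge, no convergence guarantee for COCOB-Backprop on neural networks has been published.

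\section{Definitions}
\label{sec:def}

We write $\norm{\cdot}$ for the Euclidean norm. A \emph{cube} is a set $K=[-R,R]^d$ with $R$ a positive integer. The notation $\tO$ hides powers of $\ln T$. The constants in $O$ and $\tO$ may depend on the run, but never on time.

Let $F:\R^d\to\R$ be locally Lipschitz. A \emph{conservative field} for $F$~\cite{BolteP21} is a locally bounded set-valued map $\cD$, with closed graph and non-empty values, such that along any absolutely continuous curve $\by$, for almost every $\tau$, we have $\frac{d}{d\tau}F(\by(\tau))=\bv^\top\dot{\by}(\tau)$ for all $\bv\in\cD(\by(\tau))$. We take $\cD$ convex-valued. The \emph{critical set} is $Z=\{\bw:\boldsymbol{0}\in\cD(\bw)\}$. We call $(F,\cD)$ \emph{tame} if the graphs of $F$ and $\cD$ over every cube are subanalytic.

The negative stochastic gradients $\bg_t$ are adapted to a filtration $(\mathcal{F}_t)$ and satisfy
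\begin{equation}
\label{eq:oracle}
\bv_t:=-\E[\bg_t\mid\mathcal{F}_{t-1}]\in\cD(\bw_t)
\qquad\text{and}\qquad
\norm{\bg_t}\le\Lambda(\bw_t),
\end{equation}
for a locally bounded function $\Lambda$ that the algorithm does not know.

This is the standard model of backpropagation~\cite{BolteP21}. Take a finite data set and a network composed of locally Lipschitz semialgebraic operations (ReLU, max-pooling) and analytic ones (affine maps, $\tanh$, softmax, stabilized normalizations, cross-entropy). Draw the minibatches and dropout masks independently in each round, and let $F$ be the expected minibatch loss. Apply the chain rule to the Clarke derivatives of the operations, average, and take the convex hull. The resulting field $\cD$ is conservative, $(F,\cD)$ is tame, and \eqref{eq:oracle} holds.

\begin{algorithm}[t]
\caption{COCOB-Backprop~\cite{OrabonaT17}}
\label{alg:cocob}
\begin{algorithmic}[1]
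\STATE{Input: $\alpha>0$ and $\bw_1\in\R^d$. Set $L_{0,i}=G_{0,i}=\theta_{0,i}=\Reward_{0,i}=0$ for all $i$.}
\FOR{$t=1,2,\dots$}
\STATE{Receive the negative stochastic gradient $\bg_t$ at $\bw_t$}
\FOR{$i=1,\dots,d$}
\STATE{$L_{t,i}=\max(L_{t-1,i},|g_{t,i}|)$, \quad $G_{t,i}=G_{t-1,i}+|g_{t,i}|$, \quad $\theta_{t,i}=\theta_{t-1,i}+g_{t,i}$}
\STATE{$\Reward_{t,i}=\max\left(\Reward_{t-1,i}+(w_{t,i}-w_{1,i})g_{t,i},\,0\right)$}
\STATE{$w_{t+1,i}=w_{1,i}+\frac{\theta_{t,i}}{L_{t,i}\max(G_{t,i}+L_{t,i},\,\alpha L_{t,i})}\,(L_{t,i}+\Reward_{t,i})$, \ or $w_{t+1,i}=w_{1,i}$ if $L_{t,i}=0$}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Betting on a coin.}
Algorithm~\ref{alg:cocob} runs one gambler per coordinate. When we look at a single one we drop the index $i$. The \emph{bet} is $x_t=w_t-w_1$ and the \emph{wealth} is $W_t=L_t+\Reward_t$. We set
\[
S_t=L_t\max(G_t+L_t,\alpha L_t),\qquad \beta_t=\frac{\theta_t}{S_t},\qquad z_t=\frac{\theta_t}{\sqrt{S_t}},
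\]
so that $x_{t+1}=\beta_tW_t$. The \emph{implicit learning rate} is
\begin{equation}
\label{eq:eta}
\eta_{t+1}=\frac{W_t}{S_t}\,(1+z_t^2)=\frac{|x_{t+1}|}{\sqrt{S_t}}\left(|z_t|+\frac1{|z_t|}\right).
\end{equation}
The second form holds when $z_t\ne0$, and we put $\eta_{t+1}=0$ while $L_t=0$.

\section{Stationarity through Coin Betting}
\label{sec:coin}

Here we describe the argument informally.

First, the algorithm is close to SGD: we have $x_{t+1}-x_t=\eta_tg_t+r_t$, where $\eta_t$ is known before $g_t$ is drawn and, on bounded runs, $\sum_{t\le T}|r_t|=O(\ln^2T)$. This is not enough for convergence. When a weight is near its initial value, $\eta_t$ can be as small as $1/t$, so the loss may stall while the gradient is large.

The missing ingredient is the gambler's skill. On a biased coin the wealth grows exponentially, and the bets grow with it. Hence, if the bets are bounded, the coin is nearly fair:
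\[
\Big|\sum_{t\le T}g_t\Big|=O\big(\sqrt{T\ln T}\big).
\]
It follows that the average gradient is small on \emph{every} window of time much longer than $\sqrt{T\ln T}$. No property of $F$ is involved. If the iterates also stay close together during such a window, then nearby gradients average to almost zero, and the iterates are close to a critical point.

It remains to show that the iterates barely move in most windows. For a smooth function, movement is paid for by a decrease of the loss, and the loss can only decrease by a bounded amount. For a ReLU network this fails step by step, since every step may cross a kink. We prove instead that \emph{any} path can be cut into polynomially many pieces on which a tame function is almost linear with respect to \emph{all} the gradients met in the piece (Lemma~\ref{lemma:pieces}). The lemma does not refer to an algorithm, so it does not matter how different the learning rates of the coordinates are.

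\section{The Convergence of COCOB-Backprop}
\label{sec:conv}

We say that a run has \emph{no bursts} if
\begin{equation}
\label{eq:burst}
\max_i\ \frac{|g_{t,i}|}{1+G_{t,i}}\le t^{-1+o(1)}\qquad\text{as }t\to\infty .
\end{equation}
Roughly, no gradient exceeds the average of the previous ones by a polynomial factor. A coordinate satisfies \eqref{eq:burst} almost surely if it stays noisy, in the sense that $\E[|g_{t,i}|\mid\mathcal{F}_{t-1}]$ is bounded away from zero, because then $G_{t,i}$ grows linearly. It also does if its gradient is eventually zero. Adding independent noise $\pm\sigma$ to the gradients enforces the condition, for any $\sigma>0$.

\begin{theorem}
\label{theo:main}
Let $(F,\cD)$ be tame, assume \eqref{eq:oracle}, and let $K$ be a cube. There is $\gamma>0$, depending only on $F,\cD,K$, such that for any $\alpha$ and $\bw_1$ the following holds almost surely on the event that the iterates of Algorithm~\ref{alg:cocob} stay in $K$.
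\begin{enumerate}
\item[(i)] $\displaystyle\frac1T\sum_{t=1}^T\dist(\bw_t,Z)=O(T^{-\gamma})$.
\item[(ii)] If the run has no bursts, then $F(\bw_t)$ converges to a critical value $F_\infty\in F(Z)$.
\item[(iii)] If, in addition, $L_{\infty,i}-L_{t,i}=O(t^{-b})$ for some $b>0$ and all $i$, where $L_{\infty,i}=\lim_tL_{t,i}$, then
\[
|F(\bw_t)-F_\infty|+\dist(\bw_t,Z)=O(t^{-\gamma'}),
\]
where $\gamma'>0$ depends only on $F,\cD,K,b$.
\end{enumerate}
\end{theorem}

Part (i) asks nothing of the noise beyond \eqref{eq:oracle}. Some coordinates may be noisy, some noiseless, and others may switch on and off. The condition in (iii) holds, for example, if each coordinate sees its largest gradient at a finite time.

Restricting to bounded runs is customary~\cite{DavisDKL20,BolteP21,HuXLT24}, and some restriction is needed, since the logistic loss on separable data has no critical point at all. For COCOB-Backprop, a weight penalty removes it.

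\begin{theorem}
\label{theo:bounded}
Let $\Omega(\bw)=\lambda\sum_i\max(|w_i|-B,0)^p$, with $\lambda>0$, $B\ge0$, and $p$ an integer. Suppose that $-\bg_t=\bh_t+\nabla\Omega(\bw_t)$, where $\norm{\bh_t}_\infty\le c\,(1+\norm{\bw_t}_\infty)^q$ and $0\le q<p-1$. Then the iterates of Algorithm~\ref{alg:cocob} stay in a cube that depends only on $\bw_1,\lambda,B,p,q,c$.
\end{theorem}

The reason is that no bet exceeds three times the largest bet won so far (or $3$, if that is larger). For a loss that is Lipschitz in the weights, ordinary weight decay suffices. For a ReLU network with $k$ layers and the cross-entropy loss, we can take $q=k-1$ and $p=k+1$. On such a regularized network, Theorem~\ref{theo:main}(i) holds \emph{with probability one, from every initialization, with no assumption on the run}. The threshold $B$ can be arbitrarily large.

For smooth objectives we do not need tameness, and the exponents are explicit.

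\begin{theorem}
\label{theo:smooth}
Let $\nabla F$ be locally Lipschitz and assume \eqref{eq:oracle} with $\cD=\{\nabla F\}$. Almost surely on the event that the iterates of Algorithm~\ref{alg:cocob} are bounded,
\[
\frac1T\sum_{t=1}^T\sum_{i=1}^d|w_{t,i}-w_{1,i}|\,(\partial_iF(\bw_t))^2=\tO\big(T^{-1/2}\big)
\quad\text{and}\quad
\frac1T\sum_{t=1}^T\norm{\nabla F(\bw_t)}=\tO\big(T^{-1/12}\big).
\]
\end{theorem}

So the weights that stay away from their initial values have the rate of SGD~\cite{GhadimiL13}, up to logarithms. The second bound also covers the weights that stall at their initial values.

\section{The Learning Rate of Coin Betting}
\label{sec:rate}

Fix a coordinate and let $V_t=\sum_{s\le t}g_s^2$. The bound of AdaGrad~\cite{DuchiHS11} is minimized by a learning rate proportional to $|w^*-w_1|/\sqrt{V_t}$, where $w^*$ is the unknown solution. The next theorem shows that COCOB-Backprop finds this learning rate. It is deterministic and assumes nothing about the objective. Define
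\[
\kappa(\rho)=2\sqrt{\frac{\rho}{1-\rho^2}},\qquad
\rho_-=\liminf_{t\to\infty}\frac{V_t}{L_tG_t},\qquad
\rho_+=\limsup_{t\to\infty}\frac{V_t}{L_tG_t}.
\]
We always have $0\le\rho_-\le\rho_+\le1$.

\begin{theorem}
\label{theo:rate}
Suppose that the $g_t$ are bounded, $G_t\to\infty$, $w_t\to w^*\ne w_1$, and $\rho_+<1$. Then, for any $\alpha$,
\[
\kappa(\rho_-)\le\liminf_{t\to\infty}\frac{\eta_{t+1}\sqrt{V_t}}{|w^*-w_1|}\le\limsup_{t\to\infty}\frac{\eta_{t+1}\sqrt{V_t}}{|w^*-w_1|}\le\kappa(\rho_+).
\]
If $\rho_-=\rho_+=\rho>0$, then
\[
\eta_{T+1}\sim\kappa(\rho)\,\frac{|w^*-w_1|}{\sqrt{V_T}}
\qquad\text{and}\qquad
\sum_{t=1}^Tg_t(w^*-w_t)\sim\kappa(\rho)\,|w^*-w_1|\sqrt{V_T}.
\]
\end{theorem}

The hypotheses describe noisy training near a minimum. Suppose that a run as in Theorem~\ref{theo:main}(ii) has a strict local minimizer $\bw^*$ among its limit points. Then it converges to $\bw^*$, because the steps vanish and the loss converges. If the minibatch gradients $\bg(\cdot)$ are continuous at $\bw^*$ and $\E|g_i(\bw^*)|>0$, the law of large numbers gives
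\[
\rho=\frac{\E[g_i(\bw^*)^2]}{L_{\infty,i}\,\E|g_i(\bw^*)|}.
\]
This lies in $(0,1)$ unless $|g_i(\bw^*)|$ takes only the values $0$ and $L_{\infty,i}$.

Three consequences are worth noting. First, the limit forgets $\alpha$ and scales exactly with the distance that each weight has traveled. For $\rho$ between $0.1$ and $0.8$, the factor $\kappa(\rho)$ is between $0.6$ and $3$. In this sense COCOB-Backprop and tuned AdaGrad do have a common structure, as suggested in~\cite{OrabonaT17}.

Second, the regret against the limit point has no logarithmic factor. Such a factor is unavoidable in the worst case~\cite{StreeterM12}, but on the runs covered by the theorem it is only a transient.

Third, the formula exposes a weakness. Since $L_t$ never decreases, one very large gradient makes $\rho$ small forever, and the limiting learning rate then scales as $1/\sqrt{L_\infty}$.

\section{Limitations and Future Work}

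Our rates are almost sure, with constants that depend on the run. The exponent in Theorem~\ref{theo:main} comes from {\L}ojasiewicz exponents, so it is not explicit and it may be very small. We have no lower bound matching the exponent $1/12$ in Theorem~\ref{theo:smooth}. We also do not know whether the last iterate can fail when the gradients come in bursts, or whether ordinary weight decay keeps a deep ReLU network bounded. Finally, Theorem~\ref{theo:rate} suggests studying betting strategies that slowly forget their largest gradient.

\appendix

\section{Proof of Theorem~\ref{theo:main}}

We need one lemma on the gambler, two on tame functions, and one that joins them. The letter $C$ denotes constants that do not depend on time and may change from line to line. We write $\Delta U_t=U_t-U_{t-1}$ for any sequence $U_t$.

\subsection{One gambler}

Let $N_t=e+G_t$ and, when $L_{t-1}>0$, let $a_t=\Delta S_t/S_{t-1}$ and $b_t=g_t^2/S_{t-1}$. Expanding $\theta_t^2/S_{t-1}$ and $\theta_tW_t/S_{t-1}$ gives
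\begin{align}
2\beta_{t-1}g_t&=z_t^2-z_{t-1}^2+a_tz_t^2-b_t,\label{eq:z}\\
r_t:=x_{t+1}-x_t-\eta_tg_t&=\frac{g_t\,\Delta W_t}{S_{t-1}}-a_tx_{t+1}+\beta_{t-1}(\Delta W_t-x_tg_t).\label{eq:r}
\end{align}

\begin{lemma}
\label{lemma:coin}
If the sequences $x_t$ and $g_t$ are bounded, there is $C$ such that for all $t$:
\begin{enumerate}
\item[(a)] $|\theta_t|\le C\sqrt{N_t\ln N_t}$, \ $W_t\le C\sqrt{N_t}$, \ and \ $\eta_t\le C\sqrt{\ln N_t/N_t}$;
\item[(b)] $|r_t|\le C\left(|g_t|\ln N_t/N_t+\Delta L_t\right)$, and so $|x_{t+1}-x_t|\le C\big(|g_t|\sqrt{\ln N_t/N_t}+\Delta L_t\big)$;
\item[(c)] $|\eta_{t+1}-\eta_t|\le C\ln N_t\left(|g_t|/N_t+\Delta L_t/\sqrt{N_t}\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the left-hand sides vanish before the first non-zero gradient, and that one round is absorbed in $C$. After it, $L_t$ is bounded above and away from zero, and $S_{t-1},S_t,N_t$ are within constant factors of each other. Since $\Delta L_t\le|g_t|$,
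\begin{equation}
\label{eq:easy}
|\Delta W_t|\le C|g_t|,\qquad W_t\le CN_t,\qquad 0\le a_t\le C\left(|g_t|/N_t+\Delta L_t\right).
\end{equation}

(a) The claim is trivial if $G_t$ is bounded. Otherwise, choose $t_0$ so that $S_t=L_t(G_t+L_t)$ and $a_t\le1$ for all $t\ge t_0$.

We first bound the wealth from below. We use the entropy potential of Krichevsky--Trofimov betting~\cite{OrabonaP16} and truncate each gradient at the previous maximum, as in~\cite{Cutkosky19}. Let $p_t=(G_t+L_t+\theta_t)/2$ and $q_t=(G_t+L_t-\theta_t)/2$. Both are positive and non-decreasing. Let
\[
\Phi(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\ \ge\ \frac{(p-q)^2}{2(p+q)},
\]
where the inequality is Pinsker's, and let $\Phi_t=\Phi(p_t,q_t)$.

Fix $t>t_0$ and suppose that $g_t\ge0$; the other case is symmetric. Write $p,q,L$ for the values at time $t-1$. Let $u=\min(g_t,L)=g_t-\Delta L_t$ and $W'=W_{t-1}(1+\beta_{t-1}u)$. We have $W'\le W_t+C\Delta L_t$ and $W_t\ge L_t$, so $\ln W'\le\ln W_t+C\Delta L_t$. Since $1+\beta_{t-1}L=2p/(p+q)$, the concavity of the logarithm gives
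\[
\Delta\ln W_t\ge\frac uL\ln\frac{2p}{p+q}-C\Delta L_t .
\]
On the other hand, $p_t=p+u+\frac32\Delta L_t$ and $q_t=q+\frac12\Delta L_t$. We have $\partial_p\Phi=\ln\frac{2p}{p+q}$, and both partial derivatives are at most $\ln2$. Hence
\[
\Delta\Phi_t\le u\ln\frac{2(p+u)}{p+q}+2\Delta L_t\le u\ln\frac{2p}{p+q}+L\ln\frac{p_t}{p}+2\Delta L_t .
\]
As $\Phi_t\ge0$, we obtain $\Delta(\Phi_t/L_t)\le\Delta\Phi_t/L\le\Delta\ln(W_tp_tq_t)+C\Delta L_t$. Summing and using \eqref{eq:easy}, we get $z_t^2/2\le\Phi_t/L_t\le C\ln N_t$. This is the bound on $\theta_t$.

We now bound the wealth from above. Let $\tau$ be the last time in $[t_0,t]$ at which $z_\tau^2\ge\frac12$, or $\Reward_\tau=0$, or $\tau=t_0$. In each case $W_\tau\le C\sqrt{S_\tau}$; in the first, because $W_\tau=|x_{\tau+1}|\sqrt{S_\tau}/|z_\tau|$. For $\tau<s\le t$ the reward is not clipped, so $\Delta\ln W_s\le\beta_{s-1}g_s+C\Delta L_s$. Also $a_sz_s^2\le a_s/2\le\Delta\ln S_s$. Summing \eqref{eq:z} gives $\ln(W_t/W_\tau)\le\frac12\ln(S_t/S_\tau)+C$. So $W_t\le C\sqrt{N_t}$. The bound on $\eta_t$ follows from
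\begin{equation}
\label{eq:eta2}
\eta_t=W_{t-1}/S_{t-1}+\beta_{t-1}x_t .
\end{equation}

(b) The first two terms of \eqref{eq:r} are bounded using \eqref{eq:easy}. In the third, $\Delta W_t-x_tg_t=\Delta L_t+c_t$, where $c_t\in[0,|x_tg_t|]$ is the amount forgiven by the clipping. If $c_t>0$, then $\Reward_{t-1}<|x_tg_t|$, so $W_{t-1}\le C$ and $|x_t|\le C|\beta_{t-1}|$. Thus $|\beta_{t-1}|c_t\le C\beta_{t-1}^2|g_t|\le C|g_t|\ln N_t/N_t$.

(c) By \eqref{eq:eta2}, $\eta_{t+1}-\eta_t=\Delta(W_t/S_t)+x_{t+1}\Delta\beta_t+\beta_{t-1}(x_{t+1}-x_t)$. Here $\Delta(W_t/S_t)=(\Delta W_t-a_tW_{t-1})/S_t$ and $\Delta\beta_t=g_t/S_{t-1}-a_t\beta_t$. The claim follows from \eqref{eq:easy}, (a), and (b).
\end{proof}

\subsection{Tame functions along arbitrary paths}

Fix a tame pair $(F,\cD)$ and a cube $K$. We use three known facts.
\begin{itemize}
\item A set defined by a first-order formula from bounded subanalytic sets is globally subanalytic. A globally subanalytic function of one variable $r$ is either zero for all small $r>0$, or asymptotic to $cr^q$ as $r\downarrow0$, for some $c\neq0$ and rational $q$~\cite{DriesM96}.
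\item A neighborhood of $K$ has a finite partition into subanalytic $C^1$ manifolds, the \emph{strata}, with the following properties~\cite[Theorem~4]{BolteP21}. The closure of a stratum meets no other stratum of the same or higher dimension. The restriction of $F$ to each stratum $\cM$ is $C^1$. For $\bp\in\cM$ and $\bv\in\cD(\bp)$, the projection of $\bv$ on the tangent space of $\cM$ is the gradient of $F|_\cM$ at $\bp$.
\item The set of critical values $\cV=F(Z\cap K)$ is finite~\cite[Theorem~5]{BolteP21}.
\end{itemize}
The last two are stated in~\cite{BolteP21} for globally definable pairs. We apply them to $(\chi F,\ \chi\cD+F\nabla\chi)$, where $\chi$ is a semialgebraic $C^1$ function with compact support that equals $1$ near $K$.

Let $X_k$ be the intersection of $K$ with the union of the strata of dimension at most $k$. These sets are compact, $X_{-1}=\emptyset$, and $X_d=K$. The distance to the empty set is $+\infty$. Let $\gap(\bw)=\min(1,\dist(\bw,Z\cap K))$.

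\begin{lemma}
\label{lemma:loj}
There are $C$ and an integer $\nu\ge1$ such that:
\begin{enumerate}
\item[(a)] Let $r\in(0,\frac12]$, $0\le k\le d$, $\bp,\bq\in X_k$, and $\by\in K$. Suppose that $\dist(\bp,X_{k-1})\ge r$ and that $\bq,\by$ are within distance $r^\nu$ of $\bp$. Then $|F(\bq)-F(\bp)-\bv^\top(\bq-\bp)|\le r\norm{\bq-\bp}$ for all $\bv\in\cD(\by)$.
\item[(b)] Let $r>0$ and $\bw\in K$. If the convex hull of $\bigcup\{\cD(\by):\by\in K,\ \norm{\by-\bw}\le r\}$ contains a vector of norm at most $r$, then $\gap(\bw)\le Cr^{1/\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $k$ and $r$. We claim that the statement holds with some positive radius in place of $r^\nu$. If not, there are counterexamples with $\bp_n,\bq_n,\by_n\to\bp\in X_k\setminus X_{k-1}$, with $\bq_n\ne\bp_n$, with $\bv_n\to\bv\in\cD(\bp)$, and with $(\bq_n-\bp_n)/\norm{\bq_n-\bp_n}\to\bh$. Near $\bp$, the set $X_k$ is contained in the stratum $\cM$ of $\bp$. Since $\cM$ and $F|_\cM$ are $C^1$, the vector $\bh$ is tangent to $\cM$, and $(F(\bq_n)-F(\bp_n))/\norm{\bq_n-\bp_n}$ tends to the derivative of $F|_\cM$ in the direction $\bh$. This derivative is $\bv^\top\bh$, a contradiction.

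So the supremum of the admissible radii in $(0,1]$ is a positive, non-decreasing, globally subanalytic function of $r$. For large $\nu$ it exceeds $r^\nu$ on $(0,\frac12]$.

(b) Let $\varphi(r)\in[0,1]$ be the supremum of $\gap(\bw)$ over the points that satisfy the hypothesis, or $0$ if there are none. Suppose that $\bw_n\to\bw$ satisfy it with $r_n\to0$. Then $\boldsymbol{0}\in\cD(\bw)$, by Carath\'eodory's theorem, the closedness of the graph, and the convexity of $\cD(\bw)$. Hence $\varphi(r)\to0$ as $r\to0$. Since $\varphi$ is globally subanalytic and bounded, $\varphi(r)\le Cr^{1/\nu}$ for large $\nu$.
\end{proof}

A \emph{path} is a finite sequence $\by_0,\dots,\by_n$ in $K$, and its \emph{length} is $\ell=\sum_j\norm{\by_{j+1}-\by_j}$. A \emph{piece} is a set of consecutive indices $J=\{a,\dots,b\}$, and its error is
\[
\err(J)=\max\left\{|F(\by_b)-F(\by_a)-\bv^\top(\by_b-\by_a)|\ :\ j\in J,\ \bv\in\cD(\by_j)\right\}.
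\]

\begin{lemma}
\label{lemma:pieces}
There are $C$ and $A\ge1$, depending only on $F,\cD,K$, such that for every $r\in(0,\frac12]$ the indices of every path can be partitioned into at most $Cr^{-A}(1+\ell)$ pieces whose errors sum to at most $Cr(1+\ell)$.
\end{lemma}

\begin{proof}
We prove the claim, with constants depending on $k$, for the paths whose points are all at distance at least $2r$ from $X_{k-1}$. The proof is by downward induction on $k$. There are no such paths for $k=d+1$, and $k=0$ is the lemma.

Assume the claim for $k+1$. Let $h=r^\nu/2$ and $r'=rh/2$. Cut the path greedily into maximal blocks of length at most $h$. There are at most $1+\ell/h$ of them. In a block, call an index $j$ \emph{near} if $\dist(\by_j,X_k)<2r'$.

If the block has near indices, let $a$ and $b$ be the first and the last, and make $J=\{a,\dots,b\}$ a single piece. Choose $\bp,\bq\in X_k$ within $2r'$ of $\by_a,\by_b$. Then $\dist(\bp,X_{k-1})\ge2r-2r'\ge r$. Moreover, $\bq$ and all the points of the block are within $h+4r'\le r^\nu$ of $\bp$. By Lemma~\ref{lemma:loj}(a), and since $F$ is Lipschitz and $\cD$ is bounded on $K$,
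\[
\err(J)\le2rh+Cr'\le Crh .
\]

What is left of the block consists of at most two paths. Each has length at most $1$ and stays at distance at least $2r'$ from $X_k$. By the induction hypothesis with $r'$, they split into at most $C(r')^{-A_{k+1}}$ pieces with total error at most $Cr'\le Crh$.

Summing over the blocks, the total error is at most $Crh(1+\ell/h)\le Cr(1+\ell)$. The number of pieces is at most $Cr^{-A_k}(1+\ell)$, with $A_k=\nu+(\nu+1)A_{k+1}$.
\end{proof}

\subsection{Movement is paid for by descent}

The vectors $(\bg_t+\bv_t)\mathbf{1}\{\bw_t\in K\}$ are bounded martingale differences. By Azuma's inequality, a union bound, and the Borel--Cantelli lemma, almost every run that stays in $K$ has a constant $C$ such that
\begin{equation}
\label{eq:noise}
\Big\|\sum_{u=s}^{t-1}(\bg_u+\bv_u)\Big\|\le C\sqrt{(t-s)\ln t}\qquad\text{for all }1\le s<t .
\end{equation}
We fix such a run. The rest of the proof is deterministic. By \eqref{eq:noise} and the bound on $\theta_t$ in Lemma~\ref{lemma:coin},
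\begin{equation}
\label{eq:fair}
\Big\|\sum_{u=s}^{t-1}\bv_u\Big\|=\tO(\sqrt T)\qquad\text{for all }s<t\le3T .
\end{equation}

For large $T$, let $\eps=\eps(T)=T^{-1/(16A+16)}$, so that $\eps^{4A+4}=T^{-1/4}$. For a window $T\le s<t\le3T$, define
\[
D=\max_{s\le u\le t}\norm{\bw_u-\bw_s},\qquad
Q=\sum_{u=s}^{t-1}\sum_i\frac{|g_{u,i}|}{N_{u,i}},\qquad
P=\sum_{u=s}^{t-1}\pi_u,
\]
where
\[
\pi_u=\sum_i\Big(\Delta L_{u,i}+|w_{u+1,i}-w_{u,i}|\,\mathbf{1}\{N_{u,i}\le2\eps^2T\}\Big).
\]
The term $P$ collects what we treat as a perturbation: the new maxima, and the moves of the coordinates that have seen few gradients. By \eqref{eq:fair} and Lemma~\ref{lemma:loj}(b),
\begin{equation}
\label{eq:gap}
\gap(\bw_u)\le C\left(D+\tO\Big(\frac{\sqrt T}{t-s}\Big)\right)^{1/\nu}\qquad\text{for }s\le u\le t .
\end{equation}

\begin{lemma}
\label{lemma:window}
For all large $T$, every window $T\le s<t\le3T$, and every $m\ge\max(t-s,\sqrt T)$, there is $E\ge0$ such that
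\begin{align}
F(\bw_t)-F(\bw_s)&\le-E+CP+\tO\big(\eps m/\sqrt T\big),\label{eq:descent}\\
D&\le\tO\big((EmQ)^{1/3}\big)+CP+\tO\big(\eps m/\sqrt T\big).\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:coin}(b), every step in the window satisfies
\begin{equation}
\label{eq:step}
\norm{\bw_{u+1}-\bw_u}\le C\pi_u+\tO\big(1/(\eps\sqrt T)\big).
\end{equation}

\emph{The partition.} Cut $\{s,\dots,t\}$ into at most $Cm/(\eps^3\sqrt T)$ blocks of at most $\lceil\eps^3\sqrt T\rceil$ consecutive indices. For a block or a piece $J$, let $P_J$ and $Q_J$ be the parts of $P$ and $Q$ that come from the steps inside $J$. By \eqref{eq:step}, a block $I$ is a path of length at most $CP_I+\tO(\eps^2)$.

Apply Lemma~\ref{lemma:pieces} with $r=\eps^4$ to each block. The errors sum to at most $C(\eps m/\sqrt T+P)$. The total number of pieces is $M\le C\eps^{-4A}\big(m/(\eps^3\sqrt T)+P\big)$. By the choice of $\eps$, for large $T$,
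\begin{equation}
\label{eq:count}
\tO\big(MT^{-1/4}\big)\le\tO\big(\eps m/\sqrt T\big)+P .
\end{equation}
Fewer than $M$ steps join one piece to the next. By \eqref{eq:step} and \eqref{eq:count}, their total length is at most $CP+\tO(\eps m/\sqrt T)$. The same bound holds for their total effect on $F$.

\emph{One piece.} Let $J=\{a,\dots,b\}$ be a piece with $n=b-a\ge1$, and note that $n\le\eps^3\sqrt T$. Call a coordinate $i$ \emph{active} if $N_{a,i}\ge\eps^2T$. The other coordinates have $N_{u,i}\le2\eps^2T$ throughout $J$, so their moves are counted in $P_J$. Let $\Theta_i=\sum_{u=a}^{b-1}g_{u,i}$. Define $\bh_J$ by $h_{J,i}=\eta_{a,i}\Theta_i$ for active $i$ and $h_{J,i}=0$ otherwise, and let
\[
E_J=\frac1n\sum_{i\text{ active}}\eta_{a,i}\Theta_i^2 .
\]
For active $i$ and $u\in J$, Lemma~\ref{lemma:coin} gives
\[
\eta_{a,i}=\tO\Big(\frac1{\eps\sqrt T}\Big),\quad
|\eta_{u,i}-\eta_{a,i}|=\tO\Big(\frac n{\eps^2T}+\frac{P_J}{\eps\sqrt T}\Big),\quad
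\sum_{u=a}^{b-1}|r_{u,i}|\le\tO\Big(\frac n{\eps^2T}\Big)+CP_J .
\]
Using $1\le n\le\eps^3\sqrt T$, we conclude that
\begin{equation}
\label{eq:linear}
\norm{\bw_b-\bw_a-\bh_J}\le CP_J+\tO\big(\eps n/\sqrt T\big).
\end{equation}
Let $\bar\bv=\frac1n\sum_{u=a}^{b-1}\bv_u$. By \eqref{eq:noise}, $\bar v_i=-\Theta_i/n+\tO(n^{-1/2})$. Since $\norm{\bh_J}=\tO(n/(\eps\sqrt T))$, this gives $\bar\bv^\top\bh_J\le-E_J+\tO(T^{-1/4})$. The vector $\bar\bv$ is an average of gradients met in $J$, so
\begin{align*}
F(\bw_b)-F(\bw_a)&\le\err(J)+\bar\bv^\top(\bw_b-\bw_a)\\
&\le\err(J)-E_J+CP_J+\tO\big(\eps n/\sqrt T+T^{-1/4}\big).
\end{align*}
Summing over the pieces and using \eqref{eq:count} proves \eqref{eq:descent}, with $E=\sum_JE_J$.

\emph{The movement.} For active $i$ we have $\eta_{a,i}^2=\tO(1/N_{a,i})$, and $N_{u,i}\le2N_{a,i}$ on $J$. Therefore
\[
|h_{J,i}|^3=\frac{\eta_{a,i}\Theta_i^2}{n}\cdot n\cdot\eta_{a,i}^2|\Theta_i|=\tO(E_J\,n\,Q_J).
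\]
H\"older's inequality gives $\sum_J\norm{\bh_J}=\tO((EmQ)^{1/3})$. Together with \eqref{eq:linear} and the bound on the joining steps, this proves \eqref{eq:move} for the first point of every piece. Any other point is within $CP+\tO(\eps^2)$ of the first point of its piece, and $\eps^2\le\eps m/\sqrt T$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(i) Cover $[T,2T]$ by consecutive windows of $m=\lceil\eps^{-1/6}\sqrt T\rceil$ steps. Their number is of order $\eps^{1/6}\sqrt T$. Summing over the windows, $\sum Q=O(\ln T)$. For each $i$, the sum of $|g_{u,i}|/\sqrt{N_{u,i}}$ over the rounds with $N_{u,i}\le2\eps^2T$ is at most $2\sqrt{2\eps^2T}$. So Lemma~\ref{lemma:coin}(b) gives $\sum P=\tO(\eps\sqrt T)$.

Since $F$ is bounded on $K$, \eqref{eq:descent} telescopes to $\sum E=\tO(\eps\sqrt T)$. Then \eqref{eq:move} and H\"older's inequality give
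\[
\sum D=\tO\big((\eps\sqrt T\cdot T)^{1/3}+\eps\sqrt T\big)=\tO\big(\eps^{1/3}\sqrt T\big).
\]
Hence the average of $D$ over the windows is $\tO(\eps^{1/6})$. By \eqref{eq:gap} and Jensen's inequality,
\[
\frac1T\sum_{t=T}^{2T}\gap(\bw_t)=\tO\big(\eps^{1/(6\nu)}\big).
\]
In particular $Z\cap K\ne\emptyset$, so $\dist(\cdot,Z)\le C\gap(\cdot)$ on $K$. Summing over dyadic values of $T$ proves (i) for any $\gamma<1/(96\nu(A+1))$.

(ii) Let $\omega_t=\sum_i(L_{\infty,i}-L_{t-1,i})$, which decreases to $0$. Let $\mu\in[1,\sqrt T]$ and consider a window inside $[T,T+\lceil\mu\sqrt T\rceil]$. By \eqref{eq:burst}, $Q\le T^{o(1)}\mu/\sqrt T$. If $N_{u,i}\le2\eps^2T$, then \eqref{eq:burst} also gives $|g_{u,i}|/\sqrt{N_{u,i}}\le T^{o(1)}\eps/\sqrt T$. Hence $P\le C(\omega_s-\omega_t)+T^{o(1)}\eps\mu$. For a suitable constant $C_1$, let $f_t=F(\bw_t)+C_1\omega_t$. Then Lemma~\ref{lemma:window} gives
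\begin{equation}
\label{eq:noburst}
f_t-f_s\le-E+T^{o(1)}\eps\mu,\qquad
D\le C\omega_T+T^{o(1)}\big((E\mu^2)^{1/3}+\eps\mu\big).
\end{equation}

Take $\mu=\eps^{-1/6}$ and let $T'=T+\lceil\mu\sqrt T\rceil$. For large $T$,
\begin{equation}
\label{eq:rise}
f_t-f_s\le\eps^{2/3}/2\qquad\text{for all }T\le s\le t\le T' .
\end{equation}
Consider the full window $[T,T']$. If $E\ge\eps^{2/3}$, then $f$ drops by at least $\eps^{2/3}/2$. Otherwise $D\le C\omega_T+T^{o(1)}\eps^{1/9}$, and \eqref{eq:gap} shows that $\bw_T$ is close to $Z\cap K$. Since $F$ is Lipschitz on $K$, at least one of the following holds:
\[
\text{(A)}\quad f_{T'}\le f_T-\eps^{2/3}/2,\qquad\qquad
\text{(B)}\quad\dist(f_T,\cV)\le\sigma_T:=C\big(\omega_T+\eps^{1/10}\big)^{1/\nu}.
\]
Note that $\sigma_T$ decreases to $0$. Starting from a large $T_0$, define $T_{k+1}=T_k'$. The sum of $\eps(T_k)^{2/3}$ over the $T_k\in[T/2,T]$ is of order $\eps(T)^{5/6}\sqrt T$, which tends to infinity. As $f$ is bounded,
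\begin{equation}
\label{eq:often}
\text{for all large $T$, (B) holds at some }T_k\in[T/2,T].
\end{equation}

Suppose that $f_{T_k}$ does not converge. Since $\cV$ is finite, there is a level $y\notin\cV$ with $f_{T_k}\le y<f_{T_{k+1}}$ for infinitely many $k$. For these $k$, (A) fails. By \eqref{eq:rise}, $f_{T_k}\to y$ along them, so (B) eventually fails too, a contradiction. So $f_{T_k}$ has a limit $F_\infty$, which is in $\cV$ by \eqref{eq:often}. Finally, \eqref{eq:rise} gives
\begin{equation}
\label{eq:between}
f_{T_{k+1}}-\eps(T_k)^{2/3}\le f_t\le f_{T_k}+\eps(T_k)^{2/3}\qquad\text{for }T_k\le t\le T_{k+1},
\end{equation}
so $F(\bw_t)\to F_\infty$.

(iii) Now $\omega_T$ and $\sigma_T$ decay polynomially. For large $k$, (B) means that $|f_{T_k}-F_\infty|\le\sigma_{T_k}$. If $f_{T_k}<F_\infty-\sigma_{T_k}$, then (A) holds at $k$ and, by induction, at all later indices. This contradicts the convergence to $F_\infty$.

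For the other direction, let $j\le k$ be the last index at which (B) holds. By \eqref{eq:often}, $T_j\ge T_k/2$. By \eqref{eq:rise} and (A), $f_{T_k}\le F_\infty+\sigma_{T_j}+\eps(T_j)^{2/3}$. Together with \eqref{eq:between}, this shows that
\[
|f_t-F_\infty|+\omega_t+\eps(t)=O(t^{-c})
\]
for some $c>0$ depending only on $A,\nu,b$. This gives the bound on the loss.

To conclude, apply \eqref{eq:noburst} to the full window with $\mu=T^{c/6}$. The first inequality gives $E\le T^{-5c/6+o(1)}$, and the second then gives $D\le T^{-c/6+o(1)}$. By \eqref{eq:gap}, $\gap(\bw_T)\le T^{-c/(6\nu)+o(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{theo:bounded}}

\begin{lemma}
\label{lemma:three}
Let $B_t$ be the maximum of $1$ and of the $|x_s|$ with $s\le t$ and $x_sg_s>0$. For any sequence of gradients, $|x_{t+1}|\le3B_t$.
\end{lemma}

\begin{proof}
We use induction on $t$, and we may assume that $L_t>0$. Let $\hat G_t=\max(G_t+L_t,\alpha L_t)$, so that $|x_{t+1}|=|\theta_t|\cdot(W_t/L_t)\cdot(1/\hat G_t)$. We have $\Reward_t\le B_tG_t$, hence $W_t\le B_t\hat G_t$. If $|\theta_t|\le2L_t$, this gives $|x_{t+1}|\le2B_t$.

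Otherwise $\theta_t$, $\theta_{t-1}$, and $x_t$ have the same sign, and $|\theta_t|\le2|\theta_{t-1}|$. If $x_tg_t\le0$, none of the three factors increases in round $t$, so $|x_{t+1}|\le|x_t|\le3B_t$. If $x_tg_t>0$, then $|x_t|\le B_t$ and $W_t/L_t\le W_{t-1}/L_{t-1}+|x_t|$. Since $|\theta_t|\le\hat G_t$, we get $|x_{t+1}|\le2|x_t|+|x_t|\le3B_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bounded}]
Since $p-1>q$, there is $R_0>1+B+\norm{\bw_1}_\infty$ such that
\[
\lambda p\,(R_0-B-\norm{\bw_1}_\infty)^{p-1}\ge c\,(1+\norm{\bw_1}_\infty+3R_0)^q .
\]
Suppose that $\norm{\bw_s-\bw_1}_\infty\le3R_0$ for all $s\le t$. Whenever $|x_{s,i}|>R_0$, the penalty dominates $g_{s,i}$, so $x_{s,i}g_{s,i}\le0$. Hence $B_{t,i}\le R_0$ for all $i$, and Lemma~\ref{lemma:three} gives $\norm{\bw_{t+1}-\bw_1}_\infty\le3R_0$.
\end{proof}

\section{Proof of Theorem~\ref{theo:smooth}}

\begin{proof}
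Fix a cube $K$ and a positive integer $c$. Let $\tilde\eta_{t,i}=\eta_{t,i}$ if $\bw_t\in K$ and $\eta_{t,i}^2\le c\ln(t+1)/N_{t-1,i}$, and let $\tilde\eta_{t,i}=0$ otherwise. This sequence is predictable, and $\sum_{t\le T}\tilde\eta_{t,i}^2|g_{t,i}|\le C\ln^2(T+1)$ with a deterministic $C$. By Lemma~\ref{lemma:coin}, every bounded run has $\tilde\eta=\eta$ for one of the countably many pairs $(K,c)$.

Since the sums in the theorem increase with $T$, it is enough to consider $T=2^{12j}$. Split $\{1,\dots,T\}$ into windows $I$ of $m=T^{7/12}$ rounds. Here $\bv_t=\nabla F(\bw_t)$, and we let $\xi_{t,i}=g_{t,i}+v_{t,i}$. The three quantities
\[
\sum_{t\le T}\tilde\eta_{t,i}^2|v_{t,i}|,\qquad
\Big(\sum_{t\le T}\tilde\eta_{t,i}v_{t,i}\xi_{t,i}\Big)^2,\qquad
\sum_I\max_{u\in I}\Big(\sum_{t\in I,\,t\le u}\tilde\eta_{t,i}\xi_{t,i}\Big)^2
\]
have expectation at most $C\,\E\sum_{t\le T}\tilde\eta_{t,i}^2|g_{t,i}|=O(j^2)$, by Jensen's inequality, the orthogonality of martingale increments, and Doob's inequality, respectively. By Markov's inequality and the Borel--Cantelli lemma, they are almost surely $O(j^4)=\tO(1)$. Fix a run in $K$ with this property, with $\tilde\eta=\eta$, and satisfying \eqref{eq:noise}.

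By Lemma~\ref{lemma:coin}(b), $\sum_{t\le T}|r_{t,i}|$ and $\sum_{t\le T}\norm{\bw_{t+1}-\bw_t}^2$ are $\tO(1)$. Smoothness on $K$ gives
\[
F(\bw_{t+1})-F(\bw_t)\le\sum_iv_{t,i}\big(-\eta_{t,i}v_{t,i}+\eta_{t,i}\xi_{t,i}+r_{t,i}\big)+C\norm{\bw_{t+1}-\bw_t}^2 .
\]
Summing, we get $\sum_{t\le T}\sum_i\eta_{t,i}v_{t,i}^2=\tO(1)$. By \eqref{eq:eta} and $S_{t,i}=O(t)$, we have $|x_{t,i}|\le C\sqrt T\,\eta_{t,i}$ for $t\le T$. This proves the first bound.

By H\"older's inequality,
\[
\sum_{t\le T}\eta_{t,i}|v_{t,i}|\le\Big(\sum_{t\le T}\eta_{t,i}v_{t,i}^2\Big)^{1/3}\Big(\sum_{t\le T}\eta_{t,i}^2|v_{t,i}|\Big)^{1/3}T^{1/3}=\tO(T^{1/3}).
\]
Let $D_I$ be the diameter of the iterates in the window $I$. Adding the drift, the noise, and the remainders, and using Cauchy--Schwarz on the noise, we get $\sum_ID_I=\tO(T^{1/3}+\sqrt{T/m})=\tO(T^{1/3})$. The bound \eqref{eq:fair} did not use tameness, so $\norm{\nabla F(\bw_t)}\le CD_I+\tO(\sqrt T/m)$ for $t\in I$. The average over $t\le T$ is therefore $\tO(mT^{-2/3}+\sqrt T/m)=\tO(T^{-1/12})$.
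\end{proof}

\section{Proof of Theorem~\ref{theo:rate}}

\begin{proof}
Let $x^*=w^*-w_1$. Lemma~\ref{lemma:coin} applies. It gives $\beta_t\to0$, so $W_t=x_{t+1}/\beta_t\to\infty$. We only consider $t$ so large that the reward is no longer clipped, $z_t\ne0$, and $S_t=L_t(G_t+L_t)$. Then $0\le b_t\le a_t$. We have $\sum_ta_t=\infty$ because $S_t\to\infty$, and $\sum_ta_t^2<\infty$ by \eqref{eq:easy}. Define
\[
\psi_t=z_t^2,\qquad y_t=\ln\psi_t,\qquad H_t=\psi_t+y_t,\qquad\rho_t=V_t/S_t\in[0,1].
\]
The lower and upper limits of $\rho_t$ are $\rho_-$ and $\rho_+$.

\emph{A recursion for $H_t$.} Write $\doteq$ for equality up to absolutely summable terms. By Lemma~\ref{lemma:coin}(a), $\sum_t|\beta_{t-1}|^3|g_t|<\infty$. Hence
\[
2\Delta\ln W_t\doteq2\beta_{t-1}g_t-\beta_{t-1}^2g_t^2=2\beta_{t-1}g_t-\psi_{t-1}b_t,
\qquad\Delta\ln S_t\doteq a_t .
\]
Taking logarithms in $x_{t+1}^2=\psi_tW_t^2/S_t$ and using \eqref{eq:z}, we find
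\[
\Delta H_t\doteq(1+\psi_{t-1})b_t+(1-\psi_t)a_t+\ln x_{t+1}^2-\ln x_t^2 .
\]
Since $\ln x_t^2$ converges, as $s\to\infty$ and uniformly in $t>s$,
\begin{equation}
\label{eq:H}
H_t-H_s=\sum_{u=s+1}^t\big[(1+\psi_{u-1})b_u+(1-\psi_u)a_u\big]+o(1).
\end{equation}

\emph{Short intervals.} Fix a small $h>0$. Take $s$ so large that the $o(1)$ term is at most $h^2$ in absolute value, and take $t>s$ with $a:=\sum_{u=s+1}^ta_u\le2h$. Let $b=\sum_{u=s+1}^tb_u\le a$. In this step, the constants in $O(\cdot)$ are absolute.

Let $M=\max_{s\le u\le t}|H_u-H_s|$, so that $|\psi_u-\psi_s|\le M$. By \eqref{eq:H}, $M\le4h(1+\psi_s+M)+h^2$, and so $M=O(h)(1+\psi_s)$. Substituting this in \eqref{eq:H} and using $\frac{\psi_s-1}{\psi_s+1}=\tanh\frac{y_s}2$, we get
\[
H_t-H_s=(1+\psi_s)\big(b-a\tanh(y_s/2)+O(h^2)\big).
\]
Let $\delta=y_t-y_s$. We also have $H_t-H_s=\delta+\psi_s(e^\delta-1)$, a sum of two terms of the same sign. Thus $\min(|\delta|,|e^\delta-1|)=O(h)$, so $\delta=O(h)$ and $H_t-H_s=(1+\psi_s)(\delta+O(h^2))$. Comparing the two expressions,
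\[
y_t-y_s=b-a\tanh(y_s/2)+O(h^2).
\]
The identity $\Delta\rho_u=b_u-\rho_ua_u$ gives $\rho_t-\rho_s=b-a\rho_s+O(h^2)$. Therefore $U_t=y_t-\rho_t$ satisfies
\begin{equation}
\label{eq:U}
U_t-U_s=a\,\big(\rho_s-\tanh(y_s/2)\big)+O(h^2).
\end{equation}

\emph{The limit.} The function $\phi(\rho)=2\artanh\rho-\rho$ is increasing on $[0,1)$. Fix $\zeta>0$. For large $s$ we have $\rho_s\le(1+\rho_+)/2$ and $\phi(\rho_-)-\zeta\le\phi(\rho_s)\le\phi(\rho_+)+\zeta$.

If $U_s\ge\phi(\rho_+)+2\zeta$, then $y_s\ge2\artanh\rho_s+\zeta$. Hence $\rho_s-\tanh(y_s/2)\le-c$, for some $c>0$ depending only on $\zeta$ and $\rho_+$. In the same way, if $U_s\le\phi(\rho_-)-2\zeta$, then $\rho_s-\tanh(y_s/2)\ge c$.

Choose $h$ small compared with $c$ and $\zeta$, and cut the late times into consecutive intervals with $h\le a\le2h$. By \eqref{eq:U}, $U$ varies by at most $\zeta$ inside each interval. If an interval starts outside $[\phi(\rho_-)-2\zeta,\ \phi(\rho_+)+2\zeta]$, then $U$ moves toward this range by at least $ch/2$. So $U_t$ eventually stays within $2\zeta$ of the range. Letting $\zeta\to0$ and adding $\rho_t$ back,
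\[
2\artanh\rho_-\le\liminf_ty_t\le\limsup_ty_t\le2\artanh\rho_+ .
\]

By \eqref{eq:eta}, $\eta_{t+1}\sqrt{V_t}=2|x_{t+1}|\sqrt{\rho_t}\,\cosh(y_t/2)$. Since $\cosh(\artanh\rho)=1/\sqrt{1-\rho^2}$, the claims on the learning rate follow.

Finally, the reward is clipped only finitely often, and $\theta_T$ eventually has the sign of $x^*$. Hence
\[
\sum_{t=1}^Tg_t(w^*-w_t)=x^*\theta_T-W_T+O(1)=\sqrt{S_T}\left(|x^*||z_T|-\frac{|x_{T+1}|}{|z_T|}\right)+O(1).
\]
If $\rho_t\to\rho>0$, the term in parentheses tends to $2|x^*|\sinh(\artanh\rho)=2|x^*|\rho/\sqrt{1-\rho^2}$, and $\sqrt{S_T}\sim\sqrt{V_T/\rho}$. The product is asymptotic to $\kappa(\rho)|x^*|\sqrt{V_T}$.
\end{proof}

\end{document}
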